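# Uncapacitated Lot Sizing with Backlogging: The Facets, and the Convex Hull with Start-ups

Claude

*Autonomous unpublished manuscript*

**Abstract** Küçükyavuz and Pochet described the convex hull of the uncapacitated lot-sizing problem with backlogging by an infinite family of inequalities in the natural variables, and left undecided which members define facets. In this paper, we improve their theorem in two ways. First, we extend it, for arbitrary costs, to the model with binary start-up variables $z_t\ge x_t-x_{t-1}$. Second, for the model without start-ups, we give necessary and sufficient facet conditions and hence a minimal description. When all demands are positive, the nontrivial facets of that model are indexed by a set of integer vectors that does not depend on the demands. For $n$ periods this set has $2^{\Theta(n\log n)}$ elements, with entries at most $2^{n-2}$. Finally, we show that separation is polynomial for both models, and that testing membership is P-complete even with unit demands and no start-ups.

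**Keywords** Lot sizing · backlogging · start-ups · convex hull · facets · separation

## 1 Introduction

In the *uncapacitated lot-sizing problem with backlogging* (ULSB), the demand $d_t\ge0$ of each period $t$ may be met from earlier, current or later production. Write $[i,j]$ for the integers from $i$ to $j$, $a^+=\max\{a,0\}$, $u(K)=\sum_{k\in K}u_k$, and $\mathbf 1_k$ for a unit vector. We assume throughout that there are $n\ge2$ periods and that $D=d([1,n])>0$, and we put $N=\{t:d_t>0\}$.

With production $y_t$, setup $x_t$, inventory $s_t$ and backlog $r_t$, where $s_0=r_0=s_n=r_n=0$, the constraints are

$$s_{t-1}-r_{t-1}+y_t=d_t+s_t-r_t,\qquad t\in[1,n],\tag{1}$$

$$y\le Dx,\qquad y,s,r\ge0,\qquad x\in\{0,1\}^n.\tag{2}$$

The problem *with start-ups* (ULSBS) has the additional constraints

$$z_t\ge x_t-x_{t-1}\quad(t\in[1,n]),\qquad z\in\{0,1\}^n,\tag{3}$$

where $x_0=0$. Let $\mathcal S$ and $\mathcal T$ be the convex hulls of the solutions to ULSB and ULSBS. Both are polyhedra, because all feasible choices of the binary variables leave the same recession cone.

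Küçükyavuz and Pochet [8] describe $\mathcal S$. Their work generalizes that of Barany, Van Roy and Wolsey [2] without backlogging and completes that of Pochet and Wolsey [9,10]. To state their result, call $\pi=(\alpha,\beta,\gamma)\in\mathbb R^n\times\mathbb R^{n-1}\times\mathbb R^{n-1}$ a *weight vector*, and define

$$\Lambda_\pi=\sum_k\alpha_ky_k-\sum_l(\beta_ls_l+\gamma_lr_l),\qquad
m_{kt}(\pi)=\begin{cases}\alpha_k-\beta([k,t-1])&t\ge k,\\ \alpha_k-\gamma([t,k-1])&t<k.\end{cases}$$

Theorem 2 of [8] says that $\mathcal S$ is obtained from the linear relaxation by adding

$$\Lambda_\pi\le\sum_kF_k(\pi)x_k,\qquad\text{where } F_k(\pi)=\sum_td_t\,m_{kt}(\pi)^+,\tag{4}$$

for all $\pi\ge0$. The authors exhibit a facet with Fibonacci coefficients, but give no general facet conditions. They separate (4) by linear programming, and combinatorially in special cases.

Less is known about $\mathcal T$. Agra and Constantino [1] treat backlogging and start-ups under Wagner–Whitin costs, and Constantino [3] gives valid inequalities for a capacitated model. To our knowledge, no description in the natural variables has been given for general costs.

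Without backlogging, van Hoesel, Wagelmans and Wolsey [11] find the convex hull, building on Wolsey [12]. They also prove that a facility location formulation is tight. Such a formulation uses the amount $\tilde y_{kt}$ produced in $k$ for period $t$, subject to

$$\sum_{k=a}^b\tilde y_{kt}\le d_t(x_a+z_{a+1}+\dots+z_b),\qquad a\le b.\tag{5}$$

With backlogging, this formulation is no longer tight.

*Example 1* Let $n=5$ and $d_t=1$ for all $t$. Take $x_t=\frac12$ for all $t$ and $z=(\frac12,\frac12,0,0,\frac12)$. Split demands 1 and 2 equally between periods 1 and 2, demand 3 between periods 1 and 5, and demands 4 and 5 between periods 4 and 5. All constraints (5) hold, and

$$y=(\tfrac32,1,0,1,\tfrac32),\qquad s=(1,\tfrac12,0,\tfrac12),\qquad r=(\tfrac12,0,\tfrac12,1).$$

We show in Section 2 that

$$2y_1+y_2-y_3+y_4+2y_5\le4x_1+x_2+4x_5+z_3+z_4+2s_2+s_4+r_1+2r_3\tag{6}$$

is valid for $\mathcal T$. At this point its left side is $8$ and its right side is $7.5$. □

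*Outline.* Section 2 introduces a class of inequalities for ULSBS that contains (4) and (6). Section 3 proves that the class describes $\mathcal T$, and recovers the theorem of [8] as a corollary. Section 4 determines the facets of $\mathcal S$. Section 5 treats separation, and Section 6 lists what remains open.

## 2 Valid Inequalities for ULSBS

Put $w_l(\pi)=\beta_l+\gamma_l$, and call $\pi$ *admissible* if $w(\pi)\ge0$. Let $\rho_l$ be the direction that raises both $s_l$ and $r_l$ by one.

A *plan* consists of a nonempty set $K$ of open periods and a nondecreasing map $\kappa:[1,n]\to K$ with $\kappa(\kappa(t))=\kappa(t)$. We say that $\kappa(t)$ *serves* $t$. Thus a plan cuts the horizon into intervals, each served by one of its own periods. We identify it with the solution in which $x$ is the incidence vector of $K$ and each $d_t$ is sent directly from $\kappa(t)$ to $t$. The first lemma is a form of the classical structure theorem of Zangwill [13].

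**Lemma 1** *Let $\pi$ be admissible and $K\ne\emptyset$. The maximum of $\Lambda_\pi$ over the solutions with open set $K$ is $\sum_td_t\max_{k\in K}m_{kt}$. It is attained by a plan in which $\kappa(t)$ maximizes $m_{kt}$ over $K$ for every $t$. Consequently,*

$$\mathcal S=\operatorname{conv}\{\text{plans}\}+\operatorname{cone}\{\rho_1,\dots,\rho_{n-1}\}.$$

*Proof* Decompose a feasible flow into amounts $\tilde y_{kt}$ sent from $k\in K$ to $t$ and circulations $\lambda_l\rho_l$. Then $\Lambda_\pi=\sum m_{kt}\tilde y_{kt}-\sum w_l\lambda_l$, which gives the upper bound.

For $k<k'$, the difference $m_{k't}-m_{kt}$ increases by $w_t\ge0$ from $t$ to $t+1$ if $k\le t<k'$, and is unchanged otherwise. Hence the smallest maximizer $\kappa(t)$ is nondecreasing in $t$. Let $k=\kappa(t)$ and $j=\kappa(k)$. If $t>k$, then $j\le k$ and $m_{kt}-m_{jt}=m_{kk}-m_{jk}\le0$, so $j=k$. If $t<k$, then $j\ge k$ and $m_{jk}-m_{kk}=m_{jt}-m_{kt}\le0$, so again $j=k$. Thus $(K,\kappa)$ is a plan.

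If $\pi$ is not admissible, $\Lambda_\pi$ is unbounded above along some $\rho_l$. Every linear function therefore has the same supremum over the two sides of the last formula. □

For $a\le b$ define

$$G_\pi(a,b)=\max_J\ \sum_{t\in J}d_t\max_{k\in[a,b]}m_{kt}(\pi),$$

where $J$ ranges over the intervals of $[1,n]$, including the empty one. The restriction to intervals reflects the fact that a run of consecutive open periods serves consecutive demands in a plan.

**Theorem 1** *For every admissible $\pi$ and every $\varphi\in\mathbb R^n$, the inequality*

$$\Lambda_\pi\le\sum_k\varphi_kx_k+\sum_a\psi_az_a,\qquad
\psi_a=\max_{b\in[a,n]}\big(G_\pi(a,b)-\varphi([a,b])\big)^+,\tag{7}$$

*is valid for $\mathcal T$.*

*Proof* Take a solution with open set $K$, and split $K$ into maximal runs $[a_i,b_i]$. The map $\kappa$ of Lemma 1 is nondecreasing, so each $\kappa^{-1}([a_i,b_i])$ is an interval. Hence

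$$\Lambda_\pi\le\sum_iG_\pi(a_i,b_i)\le\sum_i\big(\varphi([a_i,b_i])+\psi_{a_i}\big)\le\varphi x+\psi z,$$

because $z_{a_i}=1$ and $\psi\ge0$. □

*Remark 1* If $\varphi_k=F_k(\pi)$ for all $k$, then $\psi=0$ and (7) becomes (4). In particular, (4) is valid for $\mathcal S$ for every admissible $\pi$. □

*Example 1 (cont.)* Take $\alpha=(2,1,-1,1,2)$, $\beta=(0,2,0,1)$ and $\gamma=(1,0,2,0)$. Then

$$(m_{kt})=\begin{pmatrix}2&2&0&0&-1\\0&1&-1&-1&-2\\-2&-1&-1&-1&-2\\-2&-1&-1&1&0\\-1&0&0&2&2\end{pmatrix},\qquad
(G_\pi(a,b))=\begin{pmatrix}4&4&4&5&8\\&1&1&1&5\\&&0&1&4\\&&&1&4\\&&&&4\end{pmatrix}.$$

The choice $\varphi=(4,1,0,0,4)$ gives $\psi=(0,0,1,1,0)$, which is (6). The decisive entry is $G_\pi(2,4)=1$. The run $[2,4]$ gains one unit in each of periods 2 and 4, but cannot collect both without losing one unit in period 3. □

## 3 Linear Description of the Convex Hull with Start-ups

**Theorem 2** *$\mathcal T$ is the set of points that satisfy (1), $x\le1$, $0\le z\le1$, and (7) for all $\alpha,\varphi\in\mathbb R^n$ and $\beta,\gamma\in\mathbb R^{n-1}_+$.*

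As in [8], we turn dual prices for the demands into a single inequality that certifies the optimal value. In [8] the prices come from a facility location formulation. Example 1 rules this out here, so we obtain them from a problem in which runs may overlap.

We use the min-max theorem of Edmonds [5] in the following form. If $\chi$ is a submodular function on the subsets of $[1,n]$ with $\chi(\emptyset)=0$, then there is $\mu\in\mathbb R^n_+$ such that $\chi(K)+\mu(K)\ge0$ for all $K$ and $\mu([1,n])=-\min_K\chi(K)$.

For $p\in\mathbb R^n$, let $\partial p$ be the weight vector with $\alpha=p$ and $\beta_l=-\gamma_l=p_l-p_{l+1}$. Direct substitution gives

$$m_{kt}(\partial p)=p_t,\qquad w(\partial p)=0,\qquad \Lambda_{\partial p}=\sum_td_tp_t\ \text{ whenever (1) holds}.\tag{8}$$

*Proof of Theorem 2* Let $X$ be the set described in the theorem. Theorem 1 gives $\mathcal T\subseteq X$. Let $cy+hs+gr+fx+ez$ be any linear function with a finite minimum $Z$ over $\mathcal T$, so that $h+g\ge0$. We show that it is at least $Z$ on $X$.

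Let $q_{kt}=-m_{kt}(-c,h,g)$ be the unit cost of serving $t$ from $k$. For $K\ne\emptyset$, put $q_{Kt}=\min_{k\in K}q_{kt}$ and $Q(K)=\sum_td_tq_{Kt}$. Also put

$$\chi(K)=f(K)+\sum_{t\in K,\ t-1\notin K}e_t^+,\qquad E=\sum_t(-e_t)^+.$$

By Lemma 1, $Z=\min_{K\ne\emptyset}(\chi(K)+Q(K))-E$.

*Step 1. Making the setup cost nonnegative.* The function $\chi$ is the sum of a modular function and directed cut functions, so it is submodular. Take $\mu$ from Edmonds' theorem and let $\bar\chi(K)=\chi(K)+\mu(K)$. This function is nonnegative and submodular, hence subadditive.

If $K^*$ minimizes $\chi$, then $0\le\bar\chi(K^*)=-\mu([1,n]\setminus K^*)$. So $\bar\chi(K^*)=0$, and $\mu$ vanishes outside $K^*$. Adding $K^*$ to a set increases neither $\bar\chi$ nor $Q$. Therefore $\bar Z=\min_{K\ne\emptyset}(\bar\chi(K)+Q(K))$ is attained by a superset of $K^*$, and

$$Z\le\bar Z-\mu([1,n])-E.\tag{9}$$

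*Step 2. Prices.* A *segment* is the intersection of $N$ with an interval. We claim that some $v\in\mathbb R^N$ satisfies

$$\sum_{t\in N}d_tv_t\ge\bar Z,\qquad\sum_{t\in J}d_t(v_t-q_{Rt})\le\bar\chi(R)\tag{10}$$

for all segments $J$ and all nonempty intervals $R$.

Write $N=\{t_1<t_2<\cdots\}$ and $\Phi_0=0$. Let $\Phi_j$ be the minimum of

$$\sum_i\Big(\bar\chi(R_i)+\sum_{t\in J_i}d_tq_{R_it}\Big)$$

over all partitions of $\{t_1,\dots,t_j\}$ into nonempty segments $J_i$ and all nonempty intervals $R_i$, which may overlap. Put $v_{t_j}=(\Phi_j-\Phi_{j-1})/d_{t_j}$.

Subadditivity, applied to $\bigcup_iR_i$, gives $\Phi_{|N|}\ge\bar Z$. This is the first part of (10). Appending the pair $(J,R)$ to an optimal choice for the demands before $J$ gives the second part. For $J=\emptyset$ it holds because $\bar\chi\ge0$.

*Step 3. Smoothing the prices.* Put $H_t=h([1,t-1])$. The solutions of (10) form a nonempty closed set, so one of them minimizes $\sum_{t\in N}d_t(v_t-H_t)^2$. We claim that this solution satisfies

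$$-g([t,t'-1])\le v_{t'}-v_t\le h([t,t'-1])\tag{11}$$

for consecutive elements $t<t'$ of $N$. Each difference $q_{k,l+1}-q_{kl}$ equals $h_l$ or $-g_l$, so $q_{Rt'}-q_{Rt}$ lies between the same two bounds for every $R$.

Suppose the upper bound in (11) fails. Raise $v_t$ by $\varepsilon/d_t$ and lower $v_{t'}$ by $\varepsilon/d_{t'}$. For small $\varepsilon>0$ the quadratic function decreases and the bound still fails. The new prices therefore satisfy $v_{t'}-q_{Rt'}>v_t-q_{Rt}$ for all $R$.

The first sum in (10) is unchanged, and the second increases only when $J$ ends at $t$. Consider such a $J$.

- If $v_t-q_{Rt}\le0$, the sum over $J$ is at most the sum over $J\setminus\{t\}$.
- Otherwise it is at most the sum over $J\cup\{t'\}$.

Neither of these two sums was changed by the move. So (10) still holds, contradicting minimality. If the lower bound fails, the opposite move gives the same contradiction, using the segments that begin at $t'$.

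By (11), we can extend $v$ to all periods so that $-g_l\le v_{l+1}-v_l\le h_l$ for every $l$.

*Step 4. The certificate.* Let $\pi=(-c,h,g)+\partial v$ and $\varphi=f+\mu$. Then $\beta,\gamma\ge0$ and $m_{kt}(\pi)=v_t-q_{kt}$. By (10),

$$G_\pi(a,b)\le\bar\chi([a,b])=e_a^++\varphi([a,b]),$$

so $\psi_a\le e_a^+$ for all $a$. On $X$ the bounds give $fx\ge\varphi x-\mu([1,n])$ and $ez\ge\psi z-E$. Using (8), and then (7), (10) and (9), we obtain

$$\begin{aligned}cy+hs+gr+fx+ez&\ge\sum_td_tv_t+(\varphi x+\psi z-\Lambda_\pi)-\mu([1,n])-E\\&\ge\bar Z-\mu([1,n])-E\ \ge\ Z.\qquad\square\end{aligned}$$

**Corollary 1** (Küçükyavuz and Pochet [8]) *$\mathcal S$ is described by (1), $0\le x\le1$, $y\ge0$, and (4) for all $\pi\ge0$.*

*Proof* Apply the preceding proof with $e=0$. Then $\psi=0$, so $\varphi_k\ge G_\pi(k,k)$. Since $\beta,\gamma\ge0$, the set $\{t:m_{kt}>0\}$ is an interval, and hence $G_\pi(k,k)=F_k(\pi)$. Replacing each $\alpha_k$ by $\alpha_k^+$ does not change $F$. The inequality used in Step 4 therefore follows from $x,y\ge0$ and (4) for $(\alpha^+,\beta,\gamma)$. □

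## 4 The Facets of ULSB

Write $\sigma_\pi=\sum_kF_k(\pi)x_k-\Lambda_\pi$ for the slack of (4). At a plan $(K,\kappa)$ it equals

$$\sum_td_t\Big(\sum_{k\in K}m_{kt}^+-m_{\kappa(t)t}\Big).$$

So the plan is *tight*, meaning that $\sigma_\pi=0$ there, exactly when

$$m_{\kappa(t)t}\ge0\quad\text{and}\quad m_{kt}\le0\ \text{ for all }k\in K\setminus\{\kappa(t)\},\qquad t\in N.\tag{12}$$

This is complementary slackness for the facility location formulation of [9].

We call $t\in N$ *optional for $k$* if there are two tight plans in which $k$ is open, and $k$ serves $t$ in exactly one of them. By (12), this forces $m_{kt}(\pi)=0$. Let $\mathcal L(\pi)$ be the space of weight vectors $\pi'$ that satisfy

$$\begin{aligned}m_{kt}(\pi')&=0&&\text{for all }k\in[1,n],\ t\in N\text{ with }m_{kt}(\pi)=0,\\ w_l(\pi')&=0&&\text{for all }l\text{ with }w_l(\pi)=0.\end{aligned}\tag{13}$$

Let $\mathcal E=\{\partial p:p_t=0\text{ for }t\in N\}$. This space has dimension $n-|N|$, so it is zero when all demands are positive. By (8), adding an element of $\mathcal E$ to $\pi$ does not change $\sigma_\pi$ on $\mathcal S$. Call $\pi$ and $\pi'$ *equivalent* if $\pi'-\lambda\pi\in\mathcal E$ for some $\lambda>0$.

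**Theorem 3** *For admissible $\pi$, inequality (4) defines a facet of $\mathcal S$ if and only if*

*(i) every $t\in N$ is optional for some period, and*

*(ii) $\dim\mathcal L(\pi)=n-|N|+1$.*

*Two such vectors define the same facet if and only if they are equivalent. The equations (1), the bounds $x\le1$, and one inequality (4) from each equivalence class satisfying (i) and (ii) form a minimal description of $\mathcal S$.*

*Proof* We begin with three observations.

First, the affine hull of $\mathcal S$ is given by (1). Indeed, with all periods open there is a flow that satisfies all inequalities in (2) strictly, and each $x_j$ can be changed by itself at a plan in which another period serves everything. By (8), for a constant $f_0$,

$$fx-\Lambda_\pi+f_0\equiv0\text{ on }\mathcal S\iff f=0,\ \pi=\partial p\text{ and }f_0=\sum_td_tp_t\text{ for some }p.\tag{14}$$

The same argument within the face $x_k=1$ shows that $x_k\le1$ defines a facet. By (14) and $F\ge0$, no inequality (4) defines this facet.

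Second, every other facet is defined by (4) for some admissible $\pi$. The inequality $y_k\ge0$ is (4) for $(-\mathbf 1_k,0,0)$, and adding (4) for $(\mathbf 1_k,0,0)$ to it gives $x_k\ge0$. Moreover, $\sigma_\pi$ is linear in $\pi$ on each of finitely many polyhedral cones, so a finite subfamily suffices in Corollary 1.

Third, $\mathcal E$ consists of exactly those $\pi$ with $w(\pi)=0$ and $m_{kt}(\pi)=0$ for all $k$ and all $t\in N$. To see this, note that $w(\pi)=0$ gives $\pi=\partial p+(\alpha',0,0)$ for some $p,\alpha'$. The remaining equations make $\alpha'$ constant, and the constant can be absorbed into $p$. Thus $\mathcal L(\pi)=\mathcal E$ when $\pi\in\mathcal E$, and (ii) means that $\pi\notin\mathcal E$ and $\mathcal L(\pi)=\mathbb R\pi+\mathcal E$.

*Necessity of (i).* Suppose (4) defines a facet and $t\in N$ is optional for no period. Let $U$ be the set of periods that serve $t$ in some tight plan. Exactly one member of $U$ is open in each tight plan. By Lemma 1, $x(U)=1$ on the facet, so $\sigma_\pi=\lambda(x(U)-1)$ on $\mathcal S$ for some $\lambda\ne0$. By (14) and $F\ge0$, we have $\lambda>0$.

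Hence $x(U)\ge1$ is valid. Any single period can serve the whole horizon, so $U=[1,n]$. On $\mathcal S$ we now have

$$D\big(x(U)-1\big)=\sum_k(Dx_k-y_k).$$

Each summand is nonnegative, so each vanishes on the facet and is a multiple of $x(U)-1$ on $\mathcal S$. Since $n\ge2$, comparing the coefficients of $x$ contradicts (14).

*Necessity of (ii).* Since $\sigma_\pi$ is not identically zero on $\mathcal S$, we have $\pi\notin\mathcal E$. Let $\pi'\in\mathcal L(\pi)$. For small $\varepsilon$ of either sign, $\pi+\varepsilon\pi'$ is admissible and

$$\sigma_{\pi+\varepsilon\pi'}=\sigma_\pi+\varepsilon\tau,\qquad\tau=\sum_kx_k\sum_{t:\,m_{kt}(\pi)>0}d_tm_{kt}(\pi')-\Lambda_{\pi'}.$$

These functions are nonnegative on $\mathcal S$, so $\tau$ vanishes on the facet. Thus $\tau=\lambda\sigma_\pi$ on $\mathcal S$ for some $\lambda$, and (14) gives $\pi'-\lambda\pi=\partial p$. For $t\in N$, choose $k$ for which $t$ is optional. Then $p_t=m_{kt}(\pi')-\lambda m_{kt}(\pi)=0$. Hence $\pi'\in\mathbb R\pi+\mathcal E$.

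*Sufficiency.* Assume (i) and (ii). The face $\sigma_\pi=0$ is nonempty by (i). If it were all of $\mathcal S$, then $\pi=\partial p$ by (14), and (i) would give $\pi\in\mathcal E$, contrary to (ii). By Farkas' lemma we can therefore write

$$\sigma_\pi=\sum_i\sigma_{\pi^i}+\sum_k\mu_k(1-x_k)\quad\text{on }\mathcal S,$$

where $\mu\ge0$ and each $\pi^i$ is admissible and defines a facet. By (14),

$$\pi=\sum_i\pi^i+\partial p,\qquad F_k(\pi)=\sum_iF_k(\pi^i)-\mu_k,\qquad\sum_k\mu_k=-\sum_td_tp_t.$$

A plan that is tight for $\pi$ is tight for every $\pi^i$. So if $t$ is optional for $k$, then $m_{kt}$ vanishes at $\pi$ and at every $\pi^i$, and $p_t=0$. By (i), $p$ vanishes on $N$, and hence $\mu=0$. The middle equation now reads

$$\sum_{t\in N}d_t\Big(\sum_im_{kt}(\pi^i)\Big)^+=\sum_{t\in N}d_t\sum_im_{kt}(\pi^i)^+.$$

Each term on the left is at most the corresponding term on the right, so they are equal. Thus, for fixed $k$ and $t\in N$, no two of the numbers $m_{kt}(\pi^i)$ have opposite signs. Likewise, the numbers $w_l(\pi^i)$ are nonnegative and sum to $w_l(\pi)$. It follows that every $\pi^i$ lies in $\mathcal L(\pi)$.

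By (ii), $\pi^i\in\lambda_i\pi+\mathcal E$ for some $\lambda_i$. Since $\pi\notin\mathcal E$, some $w_l(\pi)$ or some $m_{kt}(\pi)$ with $t\in N$ is nonzero, and the agreement of signs gives $\lambda_i\ge0$. So $\sigma_{\pi^i}=\lambda_i\sigma_\pi$ on $\mathcal S$. There is at least one index $i$, and $\sigma_{\pi^i}$ defines a facet. Hence so does $\sigma_\pi$.

*Uniqueness.* If $\pi$ and $\pi'$ define the same facet, then (14) gives $\pi'-\lambda\pi=\partial p$ with $\lambda>0$. The two vectors have the same tight plans, so (i) gives $p=0$ on $N$. The last statement of the theorem now follows from the first two observations. □

The sizes of the demands appear in neither (12) nor (13). Hence the facet-defining weight vectors depend on $d$ only through $N$.

For the rest of this section, let $d>0$ and $n\ge3$. Each facet-defining $\pi$ is now unique up to a positive factor, and (13) has integer coefficients. We scale $\pi$ to be *primitive*, that is, integral with greatest common divisor one.

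Let $\Pi_n$ be the set of nonnegative primitive vectors that satisfy (i) and (ii). The vectors $(-\mathbf 1_k,0,0)$ also satisfy both conditions: either of two other open periods may serve everything, and (13) leaves only $\alpha'_k$ free. By Corollary 1, *the facets of $\mathcal S$ are exactly $x_k\le1$, $y_k\ge0$, and (4) for $\pi\in\Pi_n$, without repetition.*

Membership in $\Pi_n$ can be read from $\pi$ without enumerating plans. For $\pi\ge0$, the sets $C_k=\{t:m_{kt}\ge0\}$ and $O_k=\{t:m_{kt}>0\}$ are intervals. We use three terms.

- A *tile* of $k$ is an interval $I$ with $O_k\cup\{k\}\subseteq I\subseteq C_k$.
- A *break* is $0$, $n$, or an index $j$ such that some tile ends at $j$ and some tile begins at $j+1$.
- A *block* is an interval $[i+1,j]$, where $i<j$ are consecutive breaks.

**Proposition 1** *Let $d>0$ and $n\ge3$. A primitive vector $\pi\ge0$ belongs to $\Pi_n$ if and only if*

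*(a) every period has a tile that is a union of blocks,*

*(b) every block lies in some $C_k\setminus O_k$, and every period $t$ lies in $C_k$ for some $k\ne t$, and*

*(c) the solutions of (13) are the multiples of $\pi$.*

*Proof* Condition (c) is (ii). By (12), the tight plans are the partitions of $[1,n]$ into tiles of their serving periods, with any further periods having $\alpha_k=0$ allowed to be open. Each tile in such a partition is a union of blocks.

Let $\pi\in\Pi_n$. If some $k$ served nothing in every tight plan, the facet would be $y_k=0$, contrary to uniqueness. This proves (a). If $t$ is optional for $k$, then so is its whole block, which therefore lies in $C_k\setminus O_k$. Also, $t$ has two different servers in tight plans, and one of them is not $t$. This proves (b).

Conversely, assume (a) and (b). The two ends of a tile of $k$ can be chosen independently. So by (a), every break $j>0$ is the right end of a tile that is a union of blocks, and symmetrically for left ends. By induction in both directions, every tile that is a union of blocks occurs in a tight plan.

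Let $B=[i+1,j]$ be a block contained in $C_k\setminus O_k$. We show that its periods are optional for $k$. If $k\notin B$, say $k\le i$, then $k$ has tiles ending at $i$ and at $j$ that are unions of blocks, and we are done.

If $k\in B$, then $\alpha_k=0$ and $B$ is itself a tile of $k$. Choose $k'\ne k$ with $k\in C_{k'}$, say $k'<k$. Since $m_{kj}=0$, we have $m_{k'j}=m_{k'k}\ge0$. Take the tile of $k'$ given by (a), and extend it to $j$ if it ends earlier. The result contains $B$. Complete it to a tight plan and open $k$ as well. This gives the second plan required. □

*Example 2* Let $n=6$, $\alpha=(0,0,1,2,1,0)$, $\beta=(0,0,0,1,1)$ and $\gamma=(1,1,0,0,0)$. This is an inequality from Example 1 of [8]. Every index is a break. We have $C_1=[1,4]$, $C_6=[3,6]$, $O_1=O_6=\emptyset$ and $C_4=[1,6]$, so (a) and (b) hold. In (13), periods 1, 2 and 6 force the zero entries of $\pi$ to remain zero. The other equations are

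$$\alpha'_3=\beta'_4=\gamma'_2,\qquad\alpha'_5=\beta'_5=\gamma'_2,\qquad\alpha'_4=\beta'_4+\beta'_5=\gamma'_1+\gamma'_2.$$

So (c) holds, and the inequality defines a facet. The rank condition alone is not sufficient in general. The inequality $s_{n-1}\ge0$ satisfies (c), but fails (b) at $t=n$. □

We next bound the size of $\Pi_n$ and of its members.

**Theorem 4** *Let $d>0$ and $n\ge3$.*

*(a) Every entry of every $\pi\in\Pi_n$ is at most $2^{n-2}$.*

*(b) $n^{(1-o(1))n}\le|\Pi_n|\le8^n(n!)^2$.*

*(c) If $u_1,\dots,u_M$ are positive integers and $n\ge M+3+8\sum_i\log_2u_i$, then $u_1,\dots,u_M$ are consecutive entries of $\alpha$ for some $\pi\in\Pi_n$.*

*Proof* *Upper bounds.* Let $\pi\in\Pi_n$. In (13), fix at zero the entries that are zero in $\pi$. The solution space is still $\mathbb R\pi$. Each $k$ with $\alpha_k>0$ contributes at most one equation $\alpha'_k=\beta'([k,t-1])$ with $t>k$, and at most one equation $\alpha'_k=\gamma'([t',k-1])$ with $t'<k$. No other equation remains. There are at most $8^n$ zero patterns, and $k(n-k+1)$ choices for period $k$. This proves the upper bound in (b).

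Let $\nu$ be the number of positive entries of $(\beta,\gamma)$. If $\nu=0$, then $\pi=(\mathbf 1_k,0,0)$ for some $k$. Otherwise every positive $\alpha_k$ occurs in an equation. Eliminating $\alpha'$ leaves a system of rank $\nu-1$ in $\nu$ unknowns. It has at most one equation for each $k\in[2,n-1]$, so $\nu\le n-1$.

Choose $\nu-1$ independent rows. They form a matrix $[A\mid-B]$, where $A$ and $B$ have consecutive ones in each row. Its signed maximal minors form a nonzero integer multiple of the positive part of $(\beta,\gamma)$. Each positive entry of $\pi$ is a sum of consecutive entries of $\beta$ or of $\gamma$. It is therefore at most the absolute determinant obtained by appending one more interval row to one of the two blocks, with zeros in the other.

Interval matrices are totally unimodular. Laplace expansion along the columns of the first block bounds this determinant by $\binom{\nu}{\lfloor\nu/2\rfloor}\le2^{n-2}$. This proves (a).

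*A construction.* Let $W$ be an addition chain: a finite set of positive integers containing 1 in which every $u>1$ has a chosen representation $u=u'+u''$ with $u',u''\in W$. We build a horizon with a left part, a middle part and a right part, and give each period a *position*.

- The middle periods have position 0. The first has $\alpha_k=1$, and the other $M$ have arbitrary values $\alpha_k\in W$.
- For each $u\in W$, the left part has a period at position $u$ with $\alpha_k=0$. For each $u\in W\setminus\{1\}$, it also has a period at position $u'$ with $\alpha_k=u''$. Its periods are ordered by nonincreasing position.
- The right part is the mirror image of the left part.

Before the middle, let $\gamma_l$ be the drop in position from $l$ to $l+1$. After the middle, let $\beta_l$ be the rise in position. All other entries of $\beta$ and $\gamma$ are zero. There are $4|W|+M-1$ periods, and $\alpha_1=\alpha_n=0$.

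We verify (i). The plan in which period 1 serves the left and middle parts and period $n$ serves the right part is tight. Every period $t$ lies in $C_k$ for some $k$ with $\alpha_k>0$, and this $C_k$ contains the middle. The plan with $K=\{1,k,n\}$ in which $k$ serves $C_k$ is also tight. So $t$ is optional for 1 or for $n$.

We verify (ii). Let $\pi'\in\mathcal L(\pi)$. The equations of periods 1 and $n$ force $\beta'=0$ up to the end of the middle, and $\gamma'=0$ from its beginning onward. Define new positions by summing $\gamma'$ leftward and $\beta'$ rightward from the middle. Let $\lambda$ be the value of $\alpha'$ at the first middle period.

The equations of that period show that all periods of position 1 have new position $\lambda$. For $u=u'+u''$, consider the left period $k$ introduced for this representation. By induction, its new position is $\lambda u'$, and its equation toward the right gives $\alpha'_k=\lambda u''$. Its equations toward the left then give new position $\lambda u$ to every left period of position $u$. The right part is symmetric. Thus $(\beta',\gamma')=\lambda(\beta,\gamma)$. Every $k$ has some $m_{kt}(\pi)=0$, so also $\alpha'=\lambda\alpha$. As $\pi$ has an entry equal to 1, it is primitive.

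For the lower bound in (b), take $W=[1,\lfloor n/\ln n\rfloor]$. For large $n$ this gives $|W|^{\,n-4|W|+1}=n^{(1-o(1))n}$ distinct vectors. For (c), binary expansion gives a chain containing every $u_i$ with $|W|\le1+2\sum_i\log_2u_i$. Extra middle periods with $\alpha_k=1$ bring the length of the horizon up to $n$. □

The inequalities of [9,10] are each specified by at most three subsets of periods. They therefore account for only $2^{O(n)}$ of the $2^{\Theta(n\log n)}$ facets.

## 5 Separation

Separation by linear programming, as in [8,9], extends to start-ups.

**Proposition 2** *For rational data, the separation problem for $\mathcal T$ can be solved in polynomial time.*

*Proof* First check (1), $x\le1$ and $0\le z\le1$. Then minimize $\varphi x+\psi z-\Lambda_\pi$ over the variables $\pi,\varphi,\psi,M$, subject to $\beta,\gamma,\psi\ge0$ and

$$M_{abt}\ge m_{kt}(\pi)\quad(k\in[a,b]),\qquad\psi_a+\varphi([a,b])\ge\sum_{t\in J}d_tM_{abt}\quad(J\text{ an interval}).$$

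This homogeneous linear program has $O(n^4)$ constraints. For fixed $\pi$ and $\varphi$, its smallest feasible $\psi$ is the one in (7). So it has a solution of negative value exactly when some inequality (7) is violated, and Theorem 2 applies. □

The authors of [8] note that a combinatorial separation algorithm would be preferable. The next result shows that such an algorithm for $\mathcal S$ would also solve a general class of linear programs. The reduction is in the spirit of Itai's equal-flow constructions [7] and the universality theorem of De Loera and Onn [4].

**Theorem 5** *Let $A$ be a 0-1 matrix with $\nu$ ones and no zero row or column, and let $b$ be rational. One can construct in polynomial time an instance of ULSB with $O(\nu)$ periods and unit demands, and a point $X^*$, such that $X^*\in\mathcal S$ if and only if $A\xi=b$, $0\le\xi\le1$ is feasible. Moreover, testing membership in $\mathcal S$ is P-complete under log-space reductions, even with unit demands.*

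*Proof* *An arc system.* For each column $j$, draw two increasing paths on the integer line from a common start $o_j\ge1$.

- The first has an arc of length 1, followed by two arcs of length $4i-2$ for each $i$ with $A_{ij}=1$.
- The second has one arc of length $8i-4$ for each such $i$, followed by an arc of length 1.

The two paths have the same length $L_j$. Their inner nodes are distinct, since they lie at odd and at even distances from $o_j$, respectively. Choose the *ranges* $[o_j,o_j+L_j]$ to be disjoint.

Let $T_1$ be the number of columns, $T_{4i-2}=2b_i$, and $T_{8i-4}=\sum_jA_{ij}-b_i$. Then

$$\sum_\ell\ell\,T_\ell=\sum_jL_j.\tag{15}$$

Call values $\delta\in[0,1]$ on the arcs *good* if the two arcs over each gap between consecutive nodes of a range have total 1, and the arcs of each length $\ell$ have total $T_\ell$. The first requirement says that $\delta$ is a constant $\xi_j$ on the first path of column $j$ and $1-\xi_j$ on the second. The second requirement then says that $A\xi=b$.

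*The instance.* List the periods in this order:

1. period 1, at a position beyond all nodes;
2. one period at each node, in decreasing order of position, but two periods at each $o_j$;
3. a period $t_0$ at position 0;
4. one period at position $\ell$ for each arc length $\ell$, in increasing order;
5. period $n$, at a larger position.

For $l<t_0$, let $\gamma_l$ be the drop in position and $\beta_l=0$. For $l\ge t_0$, let $\beta_l$ be the rise in position and $\gamma_l=0$. Identify each arc with its own period $k<t_0$ at its tail, and let $\alpha_k$ be its length. All other entries of $\alpha$ are zero.

For an arc $k$, let $k^-<t_0$ be the period at its head, and let $k^+>t_0$ be the period at position $\alpha_k$. Then $C_k=[k^-,k^+]$ and $t_0\in O_k=[k^-+1,k^+-1]$. Also $C_1=[1,t_0]$ and $C_n=[t_0,n]$.

The tight plans with $K=\{1,k,n\}$ are therefore the four plans $P_k(\varepsilon,\varepsilon')$ with $\varepsilon,\varepsilon'\in\{0,1\}$. In such a plan $k$ serves $O_k$, serves $k^-$ if $\varepsilon=1$, and serves $k^+$ if $\varepsilon'=1$. Periods 1 and $n$ serve the rest. These points depend affinely on $(\varepsilon,\varepsilon')$.

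Let $\Delta(\Theta,\theta)$ be the direction with $y_1=-\Theta$, $y_n=\Theta$, $r_l=\theta_l$, $s_l=\theta_l-\Theta$, and all other entries zero. Then $\Delta(0,\mathbf 1_l)=\rho_l$, and

$$P_k(1,0)-P_k(0,1)=\Delta(1,\theta^k),$$

where $\theta^k$ is the incidence vector of $[k^-,k-1]\cup[k^+,n-1]$.

Put $\Theta^*=\sum_\ell T_\ell$. For $l<t_0$, let $\theta^*_l=1$ if periods $l$ and $l+1$ lie in the same range, and $\theta_l^*=0$ otherwise. For $l\ge t_0$, let $\theta^*_l$ be the sum of $T_\ell$ over the lengths represented in $[t_0+1,l]$. Values $\delta_k\in[0,1]$ are good exactly when

$$\sum_k\delta_k=\Theta^*,\qquad\sum_k\delta_k\theta^k_l=\theta^*_l\quad\text{whenever }w_l>0.\tag{16}$$

If $w_l=0$, then $l$ and $l+1$ are the two periods at some $o_j$, and $\sum_k\delta_k\theta^k_l=\delta_{l+1}\le\theta^*_l$. With $\omega$ denoting the number of arcs, define

$$X^*=\frac1\omega\Big(\sum_kP_k(0,1)+\Delta(\Theta^*,\theta^*)\Big).$$

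*Correctness.* If $\delta$ is good, then $X^*$ equals $\frac1\omega\sum_k\big(\delta_kP_k(1,0)+(1-\delta_k)P_k(0,1)\big)$ plus a nonnegative combination of the $\rho_l$. So $X^*\in\mathcal S$.

Conversely, let $X^*\in\mathcal S$. By (15),

$$\omega\,\sigma_\pi(X^*)=\sum_{l<t_0}\gamma_l\theta_l^*-\sum_{l\ge t_0}\beta_l(\Theta^*-\theta_l^*)=\sum_jL_j-\sum_\ell\ell\,T_\ell=0.$$

So $X^*$ is a convex combination of tight plans, plus rays $\rho_l$ with $w_l=0$. In each of these plans, periods 1 and $n$ are open and every other open period is an arc. At most one arc is open, because $t_0\in O_k$ for all arcs $k$. Exactly one is open, because the values $x^*_k$ of the arcs sum to 1.

The plans $P_k(\cdot,\cdot)$ have total weight $1/\omega$ for each $k$, and the value of $y_k^*$ shows that $\varepsilon+\varepsilon'$ has mean 1 among them. Let $\delta_k$ be the mean of $\varepsilon$. Comparing $y_n$, and $r_l$ for $w_l>0$, gives (16). So $\delta$ is good.

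*P-completeness.* Membership is in P by [8], or by Proposition 2 with $z=1$. Evaluating a circuit of NAND gates is P-complete [6]. A gate with distinct binary inputs $\xi,\xi'$ and output $\eta\in[0,1]$ is enforced by requiring $\xi+\eta$, $\xi'+\eta$ and $\xi+\xi'+\eta$ to lie in $[1,2]$. Each requirement is a 0-1 equation with a slack variable in $[0,1]$. Further equations fix the inputs and the desired output. All entries of $b$ then lie in $\{0,1,2\}$. The construction above uses only counting, sorting and arithmetic on integers of logarithmic length, so it runs in logarithmic space. □

## 6 Concluding Remarks

We have extended the natural-space description of [8] to start-ups with arbitrary costs. For the original model, we have replaced its infinite family of inequalities by the exact list of facets.

Three questions remain open.

1. Theorem 3 concerns $\mathcal S$ only. We do not determine which inequalities (7) define facets of $\mathcal T$.
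2. Some authors add $z_t\le x_t$ and $z_t\le1-x_{t-1}$ to (3). These constraints do not change the optimal value when start-up costs are nonnegative, so Theorem 2 gives that value by linear programming. We do not claim a description of the hull of this variant.
3. Theorem 4 places $\log|\Pi_n|/(n\log n)$ asymptotically between 1 and 2, and we have not closed this gap.
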